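\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[vmargin=25mm,hmargin=22mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Ternary belief networks are exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that three parameter values, \(0\) and \(\pm\beta\), suffice for a
sigmoid belief network to represent exactly any strictly positive rational
distribution on \(\{-1,1\}^n\), with \(\beta\) depending only on the
denominator. For each of these scales we determine all representable
distributions; for \(\beta=\log 2\), a probability can equal \(1/13\) but
not \(1/7\). For a real distribution, the number of distinct parameter
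magnitudes needed is its transcendence degree plus at most two.
\end{abstract}

\maketitle

\section{Main results}\label{intro}
Consider a Markov chain
\[
V_N\to V_{N-1}\to\cdots\to V_0,\qquad V_k\in\{-1,1\}^{d_k}.
\]
The vectors \(V_k\) are its \emph{layers}, and their coordinates are its
\emph{neurons}. The chain is a \emph{sigmoid belief network} if the neurons
of each layer are independent given the layer above, and
\[
\mathbb P\bigl(V_k(j)=1\mid V_{k+1}\bigr)=\sigma\bigl(U_k(j)\bigr),
\qquad U_k=W_kV_{k+1}+b_k,\qquad \sigma(t)=\frac1{1+e^{-t}}.
\]
In the top layer there is no conditioning, and \(U_N=b_N\). We call
\(U_k(j)\) the \emph{field} of the neuron. The \emph{parameters} are the
entries of the weight matrices \(W_k\) and of the bias vectors \(b_k\). The
network \emph{represents} \(\pi\) if the law of \(V_0\) is exactly \(\pi\).
\smallskip

Answering a question of Sutskever and Hinton \cite{SH}, Smirnov \cite{Sm}
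showed that every strictly positive \(\pi\) on \(\{-1,1\}^n\) is represented
by some network. His proof tunes \(2^n-1\) real numbers by Brouwer's theorem.
We ask whether exactness survives when the parameters are quantized, so that
nothing is left to tune. Call a network \emph{ternary of scale \(\beta>0\)}
if all its parameters belong to \(\{-\beta,0,\beta\}\). For an integer
\(q\ge2\), set:
\[
\beta_q=\log\frac{q+1}{q-1}.
\]

\begin{theorem}\label{rational}
Let \(\pi\) be a strictly positive distribution on \(\{-1,1\}^n\) whose
probabilities are rational, with common denominator \(q\). Then \(\pi\) is
represented by a ternary network of scale \(\beta_q\).
\end{theorem}

This follows from a complete description of what each scale \(\beta_q\) can
represent. If the parameters lie in \(\beta\Z\), then all probabilities lie
in the ring
\[
R_\beta=\Z\bigl[\sigma(j\beta):j\in\Z\bigr].
\]
When \(e^\beta=a/c\) in lowest terms, \(\sigma(j\beta)=a^j/(a^j+c^j)\). In
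that case \(R_\beta\) is obtained from \(\Z\) by inverting the primes that
divide \(a^j+c^j\) for some \(j\ge0\).

\begin{theorem}\label{ring}
Let \(q\ge2\) be an integer and \(\beta=\beta_q\). For a distribution \(\pi\)
on \(\{-1,1\}^n\), the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\pi\) is represented by a ternary network of scale \(\beta\);
\item \(\pi\) is represented by a network with parameters in \(\beta\Z\);
\item \(\pi(x)>0\) and \(\pi(x)\in R_\beta\) for all \(x\).
\end{enumerate}
\end{theorem}

For example, \(\beta_3=\log2\). Thus, with the logistic function taken in
base two, the parameters \(-1,0,1\) represent precisely the strictly positive
rational distributions whose denominators avoid the odd primes modulo which
\(2\) has odd order:
\[
7,\ 23,\ 31,\ 47,\ 71,\ 73,\ \ldots
\]

Now let \(\pi\) have arbitrary positive real probabilities. Write
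\(\nu(\pi)\) for the least number of distinct nonzero absolute values among
the parameters of a network representing \(\pi\). Write \(\tau(\pi)\) for the
transcendence degree over \(\mathbb Q\) of the numbers \(\pi(x)\).

\begin{theorem}\label{real}
Every strictly positive distribution \(\pi\) on \(\{-1,1\}^n\) satisfies
\[
\tau(\pi)\le\nu(\pi)\le\tau(\pi)+2.
\]
The upper bound holds even if all nonzero weights must have the same absolute
value.
\end{theorem}

In particular, two magnitudes suffice for every distribution with positive
algebraic probabilities, whatever \(n\) is.
\smallskip

The scale in Theorem~\ref{rational} is transcendental and depends on \(\pi\),
and Theorem~\ref{ring} covers only some rational values of \(e^\beta\). All
three restrictions are necessary.

\begin{theorem}\label{limits}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a network with algebraic parameters represents a distribution with
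algebraic probabilities, then this distribution is uniform.
\item For every finite set \(\Omega\subset\mathbb R\), there are infinitely
many primes \(p\) such that no network with parameters in \(\Omega\) has an
event of probability \(1/p\).
\item Suppose that \(e^\beta>1\) is rational and \(\beta\) is not one of the
\(\beta_q\). Then no network with parameters in \(\beta\Z\) represents
\((1/4,3/4)\), although \(1/4\in R_\beta\).
\end{enumerate}
\end{theorem}

Among integer bases \(e^\beta\), therefore, the equivalence in
Theorem~\ref{ring} holds only for \(2\) and \(3\).
\smallskip

The proof of Theorem~\ref{ring} is arithmetic: a B\'ezout identity takes the
place of the fixed point. Each step is effective, but the networks are much
larger than those of \cite{Sm}, which have width \(n+1\). At a fixed scale,
no width bound in terms of \(n\) is possible, because a ternary network of
width \(w\) has \(\pi(x)\ge\sigma(-(w+1)\beta)^n\). We do not know whether
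such a bound holds for rational \(\pi\) when the scale is free. Nor do we
know whether \(\tau(\pi)+2\) can be lowered to \(\tau(\pi)+1\).
\smallskip

The main construction occupies \S\,\ref{arithmetic}. We deduce
Theorems~\ref{rational} and~\ref{ring} in \S\,\ref{proof-ring} and
Theorem~\ref{real} in \S\,\ref{proof-real}. Theorem~\ref{limits} is proved
independently in \S\,\ref{proof-limits}.
\smallskip

The model is due to Neal \cite{Neal}. The approximation theorem of \cite{SH}
was refined in \cite{LB,MA,MM}, and \cite{MM} also estimates the error when
the parameters are bounded. For approximation by deterministic networks with
quantized weights, see \cite{GL}. Exact generation of rational probabilities
from finitely many types of coins is well studied for \emph{noiseless} gates
and switches \cite{Kol,QRZB,ZLB}. Our digit expansion in
\S\,\ref{arithmetic} is in the spirit of that work. For noisy gates, von
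Neumann \cite{vN} used majority votes to make the error small; we use a
majority vote as well, but must prescribe the error exactly. The form of
Theorem~\ref{ring} is modeled on exact synthesis of quantum circuits
\cite{KMM,GS}, where membership in a ring is also the criterion. The
Lindemann--Weierstrass theorem, which gives Theorem~\ref{limits}(a), was
applied to sigmoid graph neural networks in \cite{KB}. We know of no earlier
work on exact representation by quantized belief networks.

\section{Arithmetic}\label{arithmetic}
Fix an integer \(q\ge2\), and set:
\[
\beta=\beta_q,\qquad R=R_\beta,\qquad Q=q^2+1,\qquad t_j=\tanh(j\beta/2).
\]
A neuron with field \(j\beta\) has mean \(t_j=2\sigma(j\beta)-1\). We have
\(R=\Z[1/2,t_1,t_2,\ldots]\subset\mathbb Q\), and
\[
t_1=\frac1q,\qquad t_2=\frac{2q}{Q},\qquad t_3=\frac{3q^2+1}{q(q^2+3)}.
\]
In particular, \(R\) is dense in \(\mathbb R\), and \(2\), \(q\), \(Q\) are
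units of \(R\). In this section all networks are ternary of scale \(\beta\).
\smallskip

A \emph{circuit of delay \(T\ge1\) with \(r\) inputs} is a network with a
single neuron \(Y\) in \(V_0\), whose layer \(V_T\) carries \(r\) extra
coordinates set to a prescribed vector \(x\in\{-1,1\}^r\). There may be any
number of layers above \(V_T\); they do not see \(x\). The circuit
\emph{computes} the function \(x\mapsto\E Y\). Let \(\F_T\) be the set of
functions computed with delay \(T\), and let \(A\) be the set of means
\(\E Y\) of networks with no inputs.
\smallskip

Unused layers can be added on top of any network. Hence, the constants in
\(A\) belong to every \(\F_T\), and \(\F_T=A\) when \(r=0\). Single neurons
give:
\[
0\in A,\qquad 1/q\in A,\qquad x_i/q\in\F_1.
\]
Circuits of equal delay can be placed side by side, sharing only their
inputs. For each fixed \(x\), their outputs are then independent.

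\begin{proposition}\label{functions}
Every function \(f:\{-1,1\}^r\to R\cap(-1,1)\) belongs to \(\F_{7r+9}\).
\end{proposition}

We prove this in five steps. Define:
\[
P_m(g_1,\ldots,g_m)=\sum_{y\in\{-1,1\}^m}t_{y_1+\cdots+y_m}
\prod_{i=1}^m\frac{1+y_ig_i}{2}.
\]
This is the mean of a neuron with bias \(0\) which reads, with weights
\(\beta\), independent neurons of means \(g_1,\ldots,g_m\). The polynomial
\(P_m\) is odd, affine in each variable, and has coefficients in \(R\). A
bias \(\beta\) acts as one more input equal to \(1\). Thus, for
\(f_1,\ldots,f_m\in\F_T\):
\begin{equation}\label{neuron}
P_m(f_1,\ldots,f_m)\in\F_{T+1},\qquad
P_{m+1}(f_1,\ldots,f_m,1)\in\F_{T+1}.
\end{equation}

\emph{Step 1: add and multiply.}
Set \(M=q(q^2+3)Q^2/8\in\Z[1/2]\). We claim that, for \(f,g\in\F_T\):
\begin{equation}\label{gates}
-f\in\F_T,\qquad \frac fq\in\F_{T+1},\qquad
\frac{f+g}{Q}\in\F_{T+2},\qquad \frac{fg}{M}\in\F_{T+5}.
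\end{equation}
For the first rule, negate the weights and the bias of the output neuron. The
next two follow from \eqref{neuron}, since
\[
P_1(f)=\frac fq,\qquad P_1\bigl(P_2(f,g)\bigr)=\frac{t_2(f+g)}{2q}
=\frac{f+g}{Q}.
\]
For the last one, note that
\[
P_3(g_1,g_2,g_3)=\frac{t_3+t_1}{4}(g_1+g_2+g_3)+\frac{t_3-3t_1}{4}\,g_1g_2g_3.
\]
Hence:
\[
P_3(f,-g,1)+P_3(-f,g,1)-P_3(f,g,1)-P_3(-f,-g,1)=(3t_1-t_3)fg.
\]
The four signed terms lie in \(\F_{T+1}\). Two rounds of addition put their
sum, divided by \(Q^2\), in \(\F_{T+5}\). Since \(3t_1-t_3=8/(q(q^2+3))\),
this function is \(fg/M\).
\smallskip

\emph{Step 2: generate the ring.}
Every operation in \eqref{gates} except negation shrinks its result. We first
disregard this loss. Set:
\[
B=\{y\in\mathbb Q:\ y/Q^s\in A\text{ for some integer }s\ge0\}.
\]
Since \(0\in A\), the addition rule gives \(A/Q\subset A\). So \(y/Q^s\in A\)
for all large \(s\) whenever \(y\in B\).

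By \eqref{gates}, \(B\) is an additive group closed under division by \(q\)
and by \(Q\). It contains \(1/q\), hence \(\Z\). It is closed under division
by \(2\), because \(qQ\) is even. If \(y,y'\in B\), then \(yy'/M\in B\) by
\eqref{gates}, and therefore \(yy'\in B\). Thus, \(B\) is a ring containing
\(1/2\).

An affine function \(\ell\) satisfies
\[
\ell(1)=q\,\ell(1/q)-(q-1)\,\ell(0).
\]
Apply this to each variable of \(P_m\). It expresses \(t_m=P_m(1,\ldots,1)\)
as an integer combination of the values of \(P_m\) on \(\{0,1/q\}^m\). These
values lie in \(A\) by \eqref{neuron}. Hence, \(t_m\in B\) for all \(m\), and
\begin{equation}\label{generated}
R\subset B.
\end{equation}

\emph{Step 3: obtain all small constants.}
Choose \(s_0\) so that \(j/Q^{s_0}\in A\) for \(j=0,\ldots,Q-1\). We claim
that
\begin{equation}\label{constants}
y\in R,\quad |y|<Q^{-s_0-1}\quad\Longrightarrow\quad y\in A.
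\end{equation}
The point is that the threshold does not depend on the denominator of \(y\).

First let \(v\in\Z[1/Q]\) with \(|v|<Q^{-s_0}\). Then \(Q^{s_0}|v|\) has a
finite expansion \(0.j_1j_2\ldots j_L\) in base \(Q\), and
\[
|v|=\frac1Q\left(\frac{j_1}{Q^{s_0}}+\frac1Q\left(\frac{j_2}{Q^{s_0}}
+\cdots+\frac1Q\left(\frac{j_L}{Q^{s_0}}+0\right)\cdots\right)\right).
\]
So \(v\in A\) by \eqref{gates}.

Now let \(y\) be as in \eqref{constants}, and let \(D\) be the largest
divisor of its denominator that is coprime to \(Q\). By \eqref{generated},
there is \(s\ge1\) with
\[
u:=\frac{Qy}{Q^s}\in A,\qquad Q^s\equiv1\pmod D.
\]
Then:
\[
v:=Qy-u=\frac{(Q^s-1)\,Qy}{Q^s}\in\Z[1/Q],\qquad |v|<Q^{-s_0}.
\]
Hence, \(v\in A\) and \(y=(u+v)/Q\in A\).
\smallskip

\emph{Step 4: obtain all small functions.}
We claim that for every \(r\ge0\) there is \(\varepsilon_r\in(0,1)\) such
that
\begin{equation}\label{small}
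\text{every } f:\{-1,1\}^r\to R\cap(-\varepsilon_r,\varepsilon_r)
\text{ belongs to }\F_{7r+1}.
\end{equation}
For \(r=0\), this is \eqref{constants}. For \(r\ge1\), write
\(f=f_0+x_rf_1\), where \(f_0,f_1\) depend on \(x_1,\ldots,x_{r-1}\). Both
take values in \(R\) and are bounded by \(\max|f|\). Set:
\[
T=7r-6,\qquad g_0=Qq^5f_0,\qquad g_1=Qq^TMf_1.
\]
If \(\varepsilon_r\) is small enough, then \(g_0,g_1\in\F_T\) by induction.
Also \(x_r/q^T\in\F_T\). By \eqref{gates}:
\[
f=\frac1Q\left(\frac{g_0}{q^5}+\frac{(x_r/q^T)\,g_1}{M}\right)\in\F_{T+7}.
\]

\emph{Step 5: amplify.}
Let \(f\) be as in Proposition~\ref{functions}, and set:
\[
I=(-\varepsilon_{r+1},\varepsilon_{r+1}),\qquad \eta=\varepsilon_{r+1}/2.
\]
By the law of large numbers, \(P_m(\eta,\ldots,\eta)\to1\) as \(m\to\infty\).
Fix an even \(m\ge2\) such that \(P:=P_{m+1}\) satisfies
\(P(\eta,\ldots,\eta)>\max|f|\).

Fix \(x\). Since \(P\) is odd and continuous, there is \(\rho\in I\) with
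\[
P(\rho,\ldots,\rho)=f(x).
\]
This real solution need not lie in \(R\). We replace it by an average: we
will find \(g,g'\in(R\cap I)^m\) and \(h,h'\in R\cap I\) with
\begin{equation}\label{average}
P(g,h)+P(g',h')=2f(x).
\end{equation}
Write \(P(g,h)=\alpha(g)+\lambda(g)h\), where \(\alpha,\lambda\) are
polynomials over \(R\). Then \eqref{average} reads:
\begin{equation}\label{line}
\lambda(g)h+\lambda(g')h'=2f(x)-\alpha(g)-\alpha(g').
\end{equation}
We have \(\lambda(g)=\frac12\bigl(P(g,1)-P(g,-1)\bigr)>0\) on \([-1,1]^m\),
because \(t_j\) is strictly increasing in \(j\). So \eqref{line} is a line in
the \((h,h')\)-plane. For \(g=g'=(\rho,\ldots,\rho)\), it passes through
\((\rho,\rho)\). By continuity, there is an open neighborhood
\(G\subset I^m\) of \((\rho,\ldots,\rho)\) such that the line meets the open
square \(I^2\) whenever \(g,g'\in G\).

At the point \(g^*=(1,-1,\ldots,1,-1)\),
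\[
\lambda(g^*)=\frac{t_1-t_{-1}}2=\frac1q
\]
is a unit of \(R\). Choose any \(g\in G\cap R^m\). The set
\(g^*+\lambda(g)R^m\) is dense in \(\mathbb R^m\); choose \(g'\in G\) from
this set. Then \(\lambda(g')\equiv1/q\) modulo \(\lambda(g)R\), and
therefore:
\[
\lambda(g)R+\lambda(g')R=R.
\]
Hence, \eqref{line} has a solution in \(R^2\). Adding \(R\)-multiples of
\((\lambda(g'),-\lambda(g))\), we see that such solutions are dense in the
line. One of them lies in \(I^2\), which proves \eqref{average}.

Do this for every \(x\), and define \(f_1,\ldots,f_{m+1}\) on
\(\{-1,1\}^{r+1}\) by
\[
(f_1,\ldots,f_{m+1})(x,1)=(g,h),\qquad
(f_1,\ldots,f_{m+1})(x,-1)=(g',h').
\]
By \eqref{small}, each \(f_i\) lies in \(\F_{7r+8}\). By \eqref{neuron}, some
circuit of delay \(7r+9\) computes \(P(f_1,\ldots,f_{m+1})\). Replace its
last input by a neuron with field \(0\), that is, by a fair coin. By
\eqref{average}, the new circuit computes \(f\). This proves
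Proposition~\ref{functions}. \qed

\section{Proof of Theorems~\ref{rational} and~\ref{ring}}\label{proof-ring}
Keep the notation of \S\,\ref{arithmetic}. We prove a statement about
mixtures, which will also serve in \S\,\ref{proof-real}.

\begin{proposition}\label{mixtures}
For each \(c\in\{-1,1\}^l\), let \(\pi_c\) be a strictly positive
distribution on \(\{-1,1\}^n\) with values in \(R\). Let \(C\in\{-1,1\}^l\)
have independent coordinates, with
\(\mathbb P(C_i=1)=\sigma(\theta_i)\) and \(\theta_i\in\mathbb R\). Then
\(\E\,\pi_C\) is represented by a network whose parameters lie in
\(\{-\beta,0,\beta\}\), apart from \(l\) biases \(\theta_1,\ldots,\theta_l\).
\end{proposition}

\emph{Step 1: leave room for noise.}
For \(S\subset\{1,\ldots,n\}\), write \(x^S=\prod_{j\in S}x_j\) and
\(\widehat\mu(S)=\sum_x\mu(x)x^S\). The moments \(\widehat\mu(S)\) determine
\(\mu\). For a unit \(\kappa\in(0,1)\) of \(R\), set:
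\[
\mu_c(x)=2^{-n}\sum_S\kappa^{-|S|}\,\widehat\pi_c(S)\,x^S.
\]
Then \(\mu_c\) has values in \(R\) and total mass one, and
\begin{equation}\label{noise}
\kappa^{|S|}\,\widehat\mu_c(S)=\widehat\pi_c(S).
\end{equation}
The integers \(q,Q>1\) are coprime, so the units \(q^iQ^j\), \(i,j\in\Z\),
are dense in \((0,\infty)\). Since \(\mu_c\to\pi_c\) as \(\kappa\to1\), we
may fix \(\kappa\) so that every \(\mu_c\) is strictly positive.
\smallskip

\emph{Step 2: sample with coins.}
For each \(c\), cut \([0,1]\) into consecutive intervals of lengths
\(\mu_c(x)\). Also divide \([0,1]\) into \(2^s\) equal cells, where
\(2^{-s}<\min_{c,x}\mu_c(x)\). For a given \(c\), a cell either lies in one
interval, or is split between two of them in a ratio \(p:(1-p)\) with
\(p\in R\cap(0,1)\). To sample \(\mu_c\), select a cell with \(s\) fair
coins; if it is split, toss one more coin of probability \(p\). (Compare the
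alias method \cite{Walker}.)

Let \(X\in\{-1,1\}^r\) consist of \(C\), the fair coins, and one coin for
every \(c\) and every split cell, all independent. We have described a map
\[
F:\{-1,1\}^r\longrightarrow\{-1,1\}^n
\]
such that, given \(C=c\), the vector \(F(X)\) has law \(\mu_c\).
\smallskip

\emph{Step 3: assemble the network.}
By Proposition~\ref{functions}, there are circuits of delay \(T=7r+9\)
computing \(\kappa F_1,\ldots,\kappa F_n\). Place them side by side. Their
outputs \(Y=(Y_1,\ldots,Y_n)\) form the layer \(V_0\).

It remains to supply \(X\) in the layer \(V_T\). For \(C_i\), use a neuron
with zero incoming weights and bias \(\theta_i\). Every other coordinate of
\(X\) has its mean in \(R\cap(-1,1)\). By Proposition~\ref{functions} with no
inputs, it is the output of a ternary network. Take these networks disjoint
from one another and from the circuits, with their outputs in \(V_T\).

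Given \(X\), the \(Y_j\) are independent with means \(\kappa F_j(X)\). By
\eqref{noise}:
\[
\E\bigl[Y^S\mid C=c\bigr]
=\kappa^{|S|}\,\E\bigl[F(X)^S\mid C=c\bigr]
=\widehat\pi_c(S).
\]
Hence, \(Y\) has law \(\pi_c\) given \(C=c\). This proves
Proposition~\ref{mixtures}.
\smallskip

The case \(l=0\) is the implication (iii)\(\Rightarrow\)(i) of
Theorem~\ref{ring}, and (i)\(\Rightarrow\)(ii) is trivial. Under (ii), each
\(\pi(x)\) is a nonempty sum of products of numbers \(\sigma(j\beta)\), which
gives (iii). Theorem~\ref{rational} follows, since \(1/q\in R\). \qed

\section{Proof of Theorem~\ref{real}}\label{proof-real}
Write \(\tau=\tau(\pi)\). If the nonzero parameters of a network representing
\(\pi\) have absolute values \(\omega_1,\ldots,\omega_\nu\), then
\[
\pi(x)\in\mathbb Q(e^{\omega_1},\ldots,e^{\omega_\nu}).
\]
Hence, \(\tau\le\nu\). We turn to the upper bound.
\smallskip

\emph{Step 1: choose generators.}
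Let \(E\) be the extension of \(\mathbb Q\) generated by the \(\pi(x)\). Take
a transcendence basis \(\gamma_1,\ldots,\gamma_\tau\), and set
\(\Lambda=\mathbb Q[\gamma_1,\ldots,\gamma_\tau]\). Let \(\zeta\ne0\) be a
primitive element of \(E\) over
\(\mathbb Q(\gamma_1,\ldots,\gamma_\tau)\). After rescaling \(\zeta\), we may
assume that
\[
\zeta^m+a_1\zeta^{m-1}+\cdots+a_m=0,\qquad a_i\in\Lambda.
\]
Choose a nonzero \(D\in\Lambda\) such that all \(\pi(x)\) lie in
\(\Lambda[\zeta,1/D]\), and set \(\gamma_0=1/(D\zeta)\). Then:
\[
\zeta=-\sum_{i=1}^m a_i(D\gamma_0)^{i-1}\in\Lambda[\gamma_0],
\qquad \frac1D=\zeta\gamma_0\in\Lambda[\gamma_0].
\]
So there are polynomials \(H_x\in\mathbb Q[z_0,\ldots,z_\tau]\) with
\(H_x(\gamma)=\pi(x)\), where \(\gamma=(\gamma_0,\ldots,\gamma_\tau)\).
Replacing one of them by one minus the sum of the others, we arrange that
\(\sum_xH_x=1\).
\smallskip

\emph{Step 2: rescale.}
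For rational \(\delta>0\), choose \(\gamma'\in\mathbb Q^{\tau+1}\) with
\(\|\gamma-\gamma'\|_\infty<\delta\), and set:
\[
\widetilde H_x(z)=H_x(\gamma'+\delta z),\qquad
\xi=\frac{\gamma-\gamma'}{\delta}\in(-1,1)^{\tau+1}.
\]
As \(\delta\to0\), the constant term of \(\widetilde H_x\) tends to
\(\pi(x)>0\), and its other coefficients tend to zero. Fix \(\delta\) so
that, for every \(x\), the constant term exceeds the sum of the absolute
values of the other coefficients.
\smallskip

\emph{Step 3: replace variables by coins.}
Let \(L\) bound the degrees of the \(\widetilde H_x\). Take independent signs
\(C_{i,j}\) with
\[
\E\,C_{i,j}=\xi_i,\qquad 0\le i\le\tau,\quad 1\le j\le L.
\]
Define \(\pi_c(x)\) by replacing \(z_i^j\) with \(c_{i,1}\cdots c_{i,j}\) in
each monomial of \(\widetilde H_x\). By Steps 1 and 2, every \(\pi_c\) is a
strictly positive rational distribution, and
\[
\E\,\pi_C(x)=\widetilde H_x(\xi)=\pi(x).
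\]
Apply Proposition~\ref{mixtures}, with \(q\) a common denominator of all the
\(\pi_c(x)\). The bias of \(C_{i,j}\) depends only on \(i\). Hence, the
network uses \(\beta_q\) and at most \(\tau+1\) further magnitudes, which
occur only as biases. \qed

\section{Proof of Theorem~\ref{limits}}\label{proof-limits}
\emph{Part \textup{(a)}.}
Let \(\omega_1,\ldots,\omega_l\) be a basis of the additive group generated
by the parameters. Every field is an integer combination of the \(\omega_i\).
Hence:
\[
\pi(x)=H_x(e^{\omega_1},\ldots,e^{\omega_l}),
\]
where \(H_x\in\mathbb Q(z_1,\ldots,z_l)\) is a sum of products of terms
\(1/(1+z_1^{j_1}\cdots z_l^{j_l})\). Setting all \(z_i=1\) turns every neuron
into a fair coin, so \(H_x(1,\ldots,1)=2^{-n}\).

By the Lindemann--Weierstrass theorem \cite[Ch.~1]{Baker}, the exponentials
of \(\mathbb Q\)-linearly independent algebraic numbers are algebraically
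independent over \(\overline{\mathbb Q}\). If \(\pi(x)\) is algebraic, then
\(H_x-\pi(x)\) must vanish identically. Thus, \(\pi(x)=2^{-n}\).
\smallskip

\emph{Part \textup{(b)}.}
Set:
\[
\Lambda=\Z\bigl[e^{\pm\omega/2}:\omega\in\Omega\bigr]\subset\mathbb R.
\]
The relations among these generators follow from finitely many polynomial
equations over \(\Z\). By the Tarski--Seidenberg principle
\cite[Ch.~5]{BCR}, such a system has a real algebraic solution whenever it
has a real one. So there is a ring homomorphism
\[
\Lambda\longrightarrow\mathcal O_E[1/D],
\]
where \(\mathcal O_E\) is the ring of integers of a number field
\(E\subset\mathbb R\), and \(D\) is a positive integer.

In a quadratic extension of number fields, infinitely many primes are inert
(Chebotarev's theorem, \cite[Ch.~VII, \S\,13]{Neu}). Let
\(\mathfrak p\nmid2D\) be a prime of \(E\) that is inert in
\(E(\sqrt{-1})\), and let \(p\) be the rational prime below it. Infinitely
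many \(p\) arise in this way. We obtain a homomorphism
\(\varphi:\Lambda\to\mathcal O_E/\mathfrak p\), and \(-1\) is not a square in
\(\mathcal O_E/\mathfrak p\).

Consequently, \(\varphi(1+u^2)\ne0\) for every \(u\in\Lambda\), and
\(\varphi\) extends to
\[
\Lambda'=\Lambda\bigl[1/(1+u^2):u\in\Lambda\bigr].
\]
If \(U\) is a value of a field in a network with parameters in \(\Omega\),
then \(e^{-U/2}\in\Lambda\), so \(\sigma(U)\in\Lambda'\). Hence, \(\Lambda'\)
contains the probability of every event. But \(\varphi(p)=0\), so
\(1/p\notin\Lambda'\).
\smallskip

\emph{Part \textup{(c)}.}
The number \(t=\tanh(\beta/2)\in(0,1)\) is rational and is not of the form
\(1/q\). Let \(p\) be a prime dividing its numerator, and let \(\Z_{(p)}\) be
the ring of rationals with denominator prime to \(p\). Let \(\Lambda_d\) be
the ring of functions on \(\{-1,1\}^d\) given by polynomials over
\(\Z_{(p)}\). It is a free \(\Z_{(p)}\)-module with basis \(x^S\).

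For \(h\in\Lambda_d\), multiplication by \(1+ph\) has determinant congruent
to \(1\) modulo \(p\). Hence, \(1+ph\) is invertible in \(\Lambda_d\), and
\(p\Lambda_d\) is closed under the addition law of the hyperbolic tangent:
\[
(f,g)\longmapsto\frac{f+g}{1+fg}.
\]
As a function of the layer above, a field \(U\) is a sum of terms
\(\pm\beta\) and \(\pm\beta x_i\). Since \(\pm t\) and \(\pm tx_i\) lie in
\(p\Lambda_d\), so does \(\tanh(U/2)\). For the top layer, the same holds
with \(d=0\). Now
\[
\E\,V_k^S=\E\prod_{j\in S}\tanh\bigl(U_k(j)/2\bigr).
\]
By induction from the top layer, \(\E\,V_k^S\in p\Z_{(p)}\) for every \(k\)
and every \(S\ne\emptyset\). A neuron with law \((1/4,3/4)\) would have mean
\(\pm1/2\), which does not lie in \(p\Z_{(p)}\). \qed

\end{document}
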